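# A Short Proof of the Logarithmic Bound for On-Line Learning of Axis-Parallel Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maass and Turán proved that, in every fixed dimension $d$, axis-parallel rectangles over $\{0,\dots,n-1\}^d$ have learning complexity $\Theta(\log n)$, and that polylogarithmic computation time suffices. A short, self-contained proof of this theorem is given. The learner keeps a step size for each side of its hypothesis. It doubles one step size after a positive counterexample and halves all those above 1 after a negative one. The analysis rests on the identity $(g-s)+2s=g+s$. It also yields the stronger bound $O(d^2\log n)$ of Chen and Maass.

**Keywords.** on-line learning, equivalence queries, axis-parallel rectangles

## 1. Introduction

This article gives a simpler proof of theorem 1 of Maass and Turán (1994), which determines how many counterexamples are needed to learn an axis-parallel rectangle over a discrete domain.

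We use the equivalence query model of Angluin (1988). The domain is $X_n^d:=\{0,\dots,n-1\}^d$, and the concept class is

$$\mathrm{BOX}_n^d:=\Big\{\prod_{k=1}^d\{u_k,\dots,v_k\}\ \Big|\ 0\le u_k\le v_k\le n-1\text{ for all }k\Big\}\cup\{\emptyset\}.$$

A target $C_T\in\mathrm{BOX}_n^d$ is hidden from the learner, who proposes hypotheses $H\in\mathrm{BOX}_n^d$ until $H=C_T$. Each wrong hypothesis is answered by an arbitrary *counterexample* $x$, which is either *positive* ($x\in C_T-H$) or *negative* ($x\in H-C_T$). For a deterministic learning algorithm $A$, let $\mathrm{LC}(A)$ be the largest number of counterexamples that it can receive. The *learning complexity* $\mathrm{LC}(\mathrm{BOX}_n^d)$ is the minimum of $\mathrm{LC}(A)$ over all such algorithms. Logarithms are to base 2 unless another base is shown.

The obstacle to fast learning is that a negative counterexample does not reveal which side of the hypothesis lies too far out. Maass and Turán (1994) overcome it by tracking the set of possible positions of each of the $2^d$ corners of the target. They build the hypothesis from coordinate quantiles of these sets, and show that every counterexample removes at least a fraction $1/(d+1)$ of one set. The sets are large, so an efficient implementation must handle them implicitly.

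The closest earlier work is that of Chen and Maass (1992, 1994), who obtained the bound $O(d^2\log n)$. After the first positive counterexample they run $2d$ separate searches, one for each side, and blame an error on every search that might have caused it. For this purpose they design an "error tolerant binary search" that withstands wrongly assigned blame. Auer (1993) treated noisy counterexamples and showed that the Chen–Maass bound is optimal up to a factor $O(\log d)$. Ameur (1995) gave a space-bounded algorithm.

We take from Chen and Maass both the use of one search per side and the idea of collective blame. Our contribution is that each search can consist of two integers and a doubling and halving rule, with a single sum as its measure of progress. Wrongly assigned blame never increases this sum, so no error has to be detected or undone. The proof needs no candidate sets, quantiles, or results on searching with errors, and the running time is immediate.

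The ingredients of the rule are familiar. Doubling is used in unbounded search (Bentley & Yao, 1976), and multiplicative adaptation of one step size per coordinate is used in the Rprop heuristic (Riedmiller & Braun, 1993). Bounding one kind of update in terms of the other, as in claim 2 below, follows the analysis of Winnow (Littlestone, 1988). We know of no earlier use of this rule and its invariant for learning rectangles, although we have not been able to consult the full texts of the papers by Chen and Maass, Auer, and Ameur. The lower bound is the standard adversary argument for a chain (Maass & Turán, 1992), and we prove it for completeness.

## 2. Learning of rectangles by doubling and halving

**Theorem 1.** For all $d\ge1$ and $n\ge2$,

$$\lfloor\log n\rfloor\ \le\ \mathrm{LC}(\mathrm{BOX}_n^d)\ \le\ 1+(10d^2+7d)\log n .$$

The upper bound is achieved by an algorithm that performs a total of $O(d^3\log n)$ additions, comparisons, and shifts on integers of $O(\log n)$ bits. In particular, for fixed $d$ one has $\mathrm{LC}(\mathrm{BOX}_n^d)=\Theta(\log n)$, and $O(\log^2 n)$ bit operations suffice.

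**Proof.** The first hypothesis is $\emptyset$. If it is wrong, the learner receives a point $p\in C_T$. We measure displacement from $p$ in each of the $2d$ axis directions by

$$y_k(x):=x_k-p_k,\qquad y_{d+k}(x):=p_k-x_k\qquad(k=1,\dots,d).$$

Since $C_T$ is a box that contains $p$, there are integers $t_1,\dots,t_{2d}\in\{1,\dots,n\}$ with

$$C_T=\{x\in X_n^d\mid y_i(x)<t_i\text{ for all }i\}.$$

For each side $i\in\{1,\dots,2d\}$ the learner keeps a *position* $a_i$, initially 0, and a *step size* $s_i$, initially 1. It always proposes the box

$$H:=\{x\in X_n^d\mid y_i(x)<a_i+s_i\text{ for all }i\},$$

and it responds to a counterexample $x$ as follows.

> **(+)** If $x$ is positive, choose one $i$ with $y_i(x)\ge a_i+s_i$, and replace $(a_i,s_i)$ by $(a_i+s_i,\ 2s_i)$.
>
> **(−)** If $x$ is negative, halve every $s_i$ that is larger than 1.

The index in (+) exists because $x\notin H$. Each $s_i$ remains in $\{1,2,4,\dots\}$.

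Consider the *gap* $g_i:=t_i-a_i$. We always have $g_i\ge1$: this holds initially, and the new position in (+) is at most $y_i(x)<t_i$. We measure progress on side $i$ by

$$\Phi_i:=g_i+s_i .$$

Rule (+) leaves $\Phi_i$ unchanged, because $(g_i-s_i)+2s_i=g_i+s_i$. Rule (−) cannot increase it. Since initially $\Phi_i=t_i+1$, we have at all times

$$2\le\Phi_i\le n+1\qquad\text{and}\qquad s_i\le n. \tag{1}$$

At any moment of the learning process, let $P$ and $N$ be the numbers of applications of (+) and (−) so far.

**Claim 1.** $N\le5d\log n$.

**Proof of claim 1.** A negative counterexample $x$ lies in $H-C_T$, so some side $i$ satisfies $t_i\le y_i(x)<a_i+s_i$. For this side $s_i>g_i\ge1$. Hence $s_i$ is halved, and $\Phi_i$ drops by $s_i/2>\Phi_i/4$. Since $\Phi_i$ never increases, (1) allows at most $\log_{4/3}\frac{n+1}{2}\le\frac52\log n$ such drops for each of the $2d$ sides. □

**Claim 2.** $P\le2d\,(N+\log n)$.

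**Proof of claim 2.** Each $s_i$ started at 1, has been halved at most $N$ times, and is at most $n$ by (1). It has therefore been doubled at most $N+\log n$ times. Every application of (+) doubles one of the $2d$ step sizes. □

By the two claims, the learner reaches $C_T$ after

$$1+N+P\le1+(10d^2+7d)\log n$$

counterexamples. Each round takes $O(d)$ additions, comparisons, and shifts. The integers involved have $O(\log n)$ bits, since $0\le a_i<n$ and $1\le s_i\le n$. This proves the upper bound and the bound on the running time.

For the lower bound, consider the boxes $C_j:=\{0,\dots,j\}\times\{0\}^{d-1}$. An adversary keeps an interval $J$ of indices $j$ for which $C_j$ agrees with all its answers, starting with $J=\{0,\dots,n-1\}$. As long as $|J|\ge2$, it answers a hypothesis $H$ with the point

$$x:=(c,0,\dots,0),\qquad\text{where } c:=\min J+\lfloor|J|/2\rfloor .$$

If $x\in H$, it declares $x$ negative and retains the indices $j<c$. Otherwise it declares $x$ positive and retains the indices $j\ge c$. In both cases at least $\lfloor|J|/2\rfloor$ indices remain. The adversary can therefore give $\lfloor\log n\rfloor$ answers, and for any remaining index $j$ they are all valid counterexamples for the target $C_j$. □

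**Remark.** The algorithm of Maass and Turán is also *consistent*: each hypothesis agrees with all earlier counterexamples. Their theorem does not require this, but the device that they use for halfspaces (Maass & Turán, 1994, section 4) provides it here as well. The learner stores the counterexamples. Whenever $H$ misclassifies a stored point, it applies (+) or (−) to that point instead of proposing $H$. Such a point is a counterexample to $H$, so claims 1 and 2 hold with these internal updates included in $P$ and $N$. The bound on the number of counterexamples is unchanged, and the running time remains polynomial in $d$ and $\log n$.

## 3. Open problems

The argument leaves two questions unanswered.

1. Can a different step size rule gain the factor $\log d$ that separates theorem 1 from the lower bound of Auer (1993)?
2. Is there a similar rule for squares (problem 2 of Maass & Turán, 1994)? There the hypotheses must be squares, so the sides cannot move independently.
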